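# Short Proofs for Active Learning with Oracle Epiphany

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. [2016] bounded the query complexity of active learning from an oracle that abstains on parts of the input space until it has an epiphany. We give simpler proofs of their realizable and agnostic theorems, for the same algorithms with the same parameters. The realizable bound reduces to one geometric waiting time, and its epiphany term improves from $\frac3\beta\ln\frac4\delta$ to $\frac2\beta\ln\frac4\delta$. In the agnostic case, both parts of the consistency theorem follow from one linear inequality. The only external result we use is the classical $\epsilon$-net theorem, and the agnostic proofs do not need it.

## 1 Introduction

Active learning from a hesitant annotator is easier to describe than to analyze. Someone sorting photographs into *food vs. others* may pass on several pictures of coffee beans, then settle on a rule and label all later ones. Kulesza et al. [2014] observed behavior of this kind, and Huang et al. [2016] modeled it as *oracle epiphany*. The latter adapted CAL [Cohn et al., 1994] and Oracular-CAL [Hsu, 2010, Huang et al., 2015] to such oracles and bounded the extra cost. Their realizable proof uses three lemmas and a case distinction. Their agnostic proof builds an auxiliary data set, proves martingale bounds for its biased errors over all pairs of hypotheses, and then runs two long chains of inequalities. We know of no later proof of these results.

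This paper removes most of that work. (*i*) Section 3 proves the realizable theorem, their Theorem 1, by counting together all queries that cannot be charged to CAL. (*ii*) Section 4 proves the agnostic consistency theorem, their Theorem 5, in the stronger form of their Theorem 10. The proof compares the algorithm's losses directly with the true losses, round by round. (*iii*) Their agnostic query bounds (Theorems 6 and 11 and Corollary 7) then follow with no further concentration inequality.

The ingredients have known sources. Comparing partly inferred labels with the hidden, fully labeled sample is the idea of Dasgupta et al. [2007]. That inferred labels can only help the best hypothesis is the *favorable bias* principle of Hsu [2010], also used by Huang et al. [2015, 2016]. Measuring variance by the number of disagreements is standard for RobustCAL; see Chen et al. [2021]. Our deviation bound is a routine use of an inequality of Cesa-Bianchi et al. [2007], as in Wintenberger [2017]. Our contribution is the single count in Section 3 and the short route to inequality (8) in Section 4.

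## 2 Problem Setting

Examples $(x_t,y_t)\in\mathbb X\times\{-1,1\}$ have distribution $\mu$, with marginal $P$ on $\mathbb X$. Each is independent of the history $\mathcal F_{t-1}$ of earlier examples and oracle responses. For $h$ in the class $\mathbb H$, let $\mathrm{err}(h)=\Pr\{h(x)\ne y\}$. Let $h^*$ minimize this error, and put $\mathrm{reg}(h)=\mathrm{err}(h)-\mathrm{err}(h^*)\ge0$. We make the usual measurability assumptions.

Write $\mathrm{DIS}(\mathbb V)$ for the set of points on which two members of $\mathbb V$ disagree. The disagreement coefficient [Hanneke, 2014] is
$$\theta=\sup_{r>0}\ \frac1r\,P\big(\mathrm{DIS}\{h\in\mathbb H: P(h\ne h^*)\le r\}\big).$$
Either $\theta\ge1$, or $P(\mathrm{DIS}(\mathbb H))=0$ and no queries occur. We therefore assume $\theta\ge1$.

In the epiphany model, $\mathbb X$ is partitioned into a known region $\mathbb K$ and unknown regions $\mathbb U^1,\dots,\mathbb U^K$. Queries in $\mathbb K$ are always answered. A query in a region that is still unknown triggers epiphany with probability $\beta\in(0,1]$, independently of everything else. If it does, that query and all later ones in the region are answered. Otherwise the oracle returns $\bot$. Repeating a point gives no new chance of epiphany. Like Huang et al. [2016], we analyze this model when repeats do not arise, as is the case for continuous $P$.

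## 3 The Realizable Case

Here $y=h^*(x)$, there is one unknown region $\mathbb U$, and $\epsilon,\delta\in(0,1)$.

> **Algorithm 1: EPICAL** [Huang et al., 2016]
>
> Start with $\mathbb V=\mathbb H$, and write $\mathbb D=\mathrm{DIS}(\mathbb V)$ throughout. While $P(\mathbb D)>\epsilon$:
> 1. Read the next $x_t$, and query it if $x_t\in\mathbb D$.
> 2. If a label is returned, delete from $\mathbb V$ the hypotheses that contradict it.
>
> Return any $\hat h\in\mathbb V$.

The original samples from $P(\cdot\mid\mathbb D)$, which we have written as rejection sampling. It also tests for termination only after a query. That matters only when $P(\mathrm{DIS}(\mathbb H))\le\epsilon$, in which case it makes one query and Theorem 1 is trivial. With an oracle that always answers, Algorithm 1 is CAL with tolerance $\epsilon$.

A set $A\subseteq\mathbb X$ induces a problem with distribution $P(\cdot\mid A)$ and class $\mathbb H|_A$. Let $d_A$ be its VC dimension and $\theta_A$ its disagreement coefficient. Let $m(A,\gamma)$ be the least $n$ such that CAL with tolerance $\gamma$ on this problem stops within $n$ queries with probability at least $1-\delta/4$. Set it to $0$ if $P(A)=0$. The classical bound for CAL, reproved in Appendix A, is
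$$m(A,\gamma)\le M(A,\gamma):=C\,\theta_A\Big(d_A\operatorname{Log}\theta_A+\operatorname{Log}\big(\tfrac4\delta\operatorname{Log}\tfrac1\gamma\big)\Big)\operatorname{Log}\tfrac1\gamma,\tag{1}$$
where $C$ is an absolute constant and $\operatorname{Log}z=\max(1,\ln z)$. Put $M_{CAL}=M(\mathbb X,\epsilon)$ and $\bar M=M(\mathbb K,\epsilon/2)$.

**Theorem 1.** *With probability at least $1-\delta$, EPICAL stops with $\mathrm{err}(\hat h)\le\epsilon$, and its number of queries is at most*
$$m(\mathbb X,\epsilon)+m(\mathbb K,\epsilon/2)+\frac2\beta\ln\frac4\delta\ \le\ M_{CAL}+\bar M+\frac2\beta\ln\frac4\delta .$$

**Remark** Any valid bounds for CAL can be substituted on the left, with no loss of constants. Huang et al. [2016] quote (1) from Hanneke [2014, Theorem 5.1], but print it without $C$ and with $\ln$ for $\operatorname{Log}$. We follow the cited theorem, because the printed formula fails if read literally. To see this, take $P$ uniform on $[0,1]$ and $\mathbb U=\emptyset$. Let $\mathbb H$ consist of $h^*\equiv-1$ and all functions that equal $-1$ on at most $d$ points. Then $\theta=1$, so the printed formula does not depend on $d$, yet the algorithm needs $d+1$ queries.

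We first record that EPICAL does no worse than CAL wherever the oracle answers. The original proof also relies on this fact.

**Lemma 2.** *Suppose the oracle answers every query in $A$ after a stopping time $\tau$. With probability at least $1-\delta/4$, at most $m(A,\gamma)$ queries after $\tau$ fall in $A$ while $P(\mathbb D\cap A)>\gamma$.*

*Proof.* Assume $\tau<\infty$ and $P(A)>0$, since otherwise there is nothing to count. The points after $\tau$ that fall in $A$ are i.i.d. from $P(\cdot\mid A)$. Feed them to CAL with tolerance $\gamma$. Every hypothesis kept by EPICAL agrees with $h^*$ on the points fed so far, since each was either labeled or outside $\mathbb D$. So CAL keeps its restriction to $A$, and $\mathbb D\cap A$ lies in CAL's disagreement region. Hence, while $P(\mathbb D\cap A)>\gamma$, CAL has not stopped and makes every query that EPICAL makes in $A$. $\square$

*Proof of Theorem 1.* Since $h^*$ is never deleted, $\mathrm{err}(\hat h)\le P(\mathbb D)\le\epsilon$ on termination. By Lemma 2, each of the following fails with probability at most $\delta/4$:

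- At most $m(\mathbb X,\epsilon)$ queries come after the one that triggers epiphany.
- At most $m(\mathbb K,\epsilon/2)$ queries fall in $\mathbb K$ while $P(\mathbb D\cap\mathbb K)>\epsilon/2$.

Call every other query *waiting*. Given the past, and given that the current point is a waiting query, this point lies in $\mathbb U$ with probability at least $1/2$. Indeed, if $P(\mathbb D\cap\mathbb K)>\epsilon/2$, it lies in $\mathbb U$ by definition. Otherwise its law is $P(\cdot\mid\mathbb D)$, and $P(\mathbb D\cap\mathbb K)\le\epsilon/2<P(\mathbb D)/2$.

Thus each waiting query triggers epiphany with conditional probability at least $\beta/2$, and it is then the last waiting query. Their number $W$ therefore satisfies
$$\Pr\{W>n\}\le(1-\beta/2)^n .$$
For $n=\lceil\frac2\beta\ln\frac2\delta\rceil\le\frac2\beta\ln\frac4\delta$, this is at most $\delta/2$. Add the three counts. $\square$

The rate $\beta/2$ is taken from Lemmas 3 and 4 of Huang et al. [2016]. Applying it to waiting queries removes their separate count of abstentions and their case distinction on whether epiphany occurs.

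## 4 The Agnostic Case

Now $\mu$ is arbitrary, $\mathbb H$ is finite, and $0<\delta<1/e$. Until Corollary 6, the oracle may abstain by any rule. Write $\langle a\rangle_t=\frac1t\sum_{i=1}^t a_i$ for the average of a sequence. The algorithm's parameters are
$$c_1=4,\qquad c_2=2\sqrt6+9,\qquad \eta_t=\frac{12}t\ln\frac{32\,t\,|\mathbb H|\ln t}{\delta}\quad(t\ge2).$$
The formula is undefined at $t=1$. We set $\eta_1=1$, so that the first round eliminates nothing, as the original analysis also assumes.

> **Algorithm 2: Oracular-EPICAL** [Huang et al., 2016]
>
> Start with $\mathbb V_1=\mathbb H$ and any $h_1\in\mathbb H$. In round $t=1,2,\dots$:
> 1. Query $x_t$ if it lies in $\mathbb D_t=\mathrm{DIS}(\mathbb V_t)$. Set $u_t=1$ if $\bot$ is returned, and $u_t=0$ otherwise.
> 2. Charge each $h\in\mathbb H$ the loss
> $$\ell_t(h)=\begin{cases}\mathbb 1(h(x_t)\ne y_t)&\text{if the query is answered,}\\ 0&\text{if the oracle abstains,}\\ \mathbb 1(h(x_t)\ne h_t(x_t))&\text{if no query is made.}\end{cases}$$
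> 3. Let $h_{t+1}$ minimize $\langle\ell(h)\rangle_t$ over $\mathbb H$. Let $\hat e_t$ be the minimum, and put $s_t(h)=\langle\ell(h)\rangle_t-\hat e_t$.
> 4. Set $b_t=\langle u\rangle_t$, $\ \Delta_t=c_1\sqrt{\eta_t\hat e_t}+c_2(\eta_t+b_t)$, and $\mathbb V_{t+1}=\{h\in\mathbb H:s_t(h)\le\Delta_t\}$.

In the original notation, $\langle\ell(h)\rangle_t$ is $\mathrm{err}(h,Z_t)$. Define
$$e_t=\mu\{(x,y):x\in\mathbb D_t,\ h^*(x)\ne y\},\qquad \Delta_t^*=c_1\sqrt{\eta_t\langle e\rangle_t}+c_2(\eta_t+b_t).$$
Since $\langle e\rangle_t\le\mathrm{err}(h^*)$, the next two theorems also hold with $\mathrm{err}(h^*)$ in place of $\langle e\rangle_t$.

**Theorem 3** (Consistency Guarantee). *On an event $\mathbf E$ of probability at least $1-\delta/2$, for every $t\ge1$,*
$$s_t(h^*)\le\Delta_t,\qquad\text{and}\qquad \mathrm{reg}(h)\le2\Delta_t\le4\Delta_t^*\quad\text{for all }h\in\mathbb V_{t+1}.$$

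**Theorem 4** (Query Complexity Bound). *On $\mathbf E$, for every $t\ge1$, the number $Q_t$ of queries in the first $t$ rounds satisfies*
$$Q_t\le4\theta t\langle e\rangle_t+8\theta t\Delta_t^*(1+\ln t)+3t\eta_t+2.\tag{2}$$
*In particular, for $t\ge2$ and $L_t=\ln(t|\mathbb H|/\delta)$,*
$$Q_t\le4\theta t\langle e\rangle_t+\theta\cdot O\Big(\big(\sqrt{t\langle e\rangle_tL_t}+L_t+tb_t\big)\ln t\Big).\tag{3}$$

Both theorems rest on one deviation bound, which does not involve the algorithm. Appendix B proves it from Markov's inequality, and also derives Theorem 4 from Theorem 3.

**Lemma 5** (Deviation Bound). *Let $\xi_t\in\{-1,0,1\}$ be $\mathcal F_t$-measurable, and let $p_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]$. With probability at least $1-\delta/(6|\mathbb H|)$, for all $t\ge1$,*
$$\langle p\rangle_t\le\langle\xi\rangle_t+\sqrt{\eta_t\langle|\xi|\rangle_t}+\eta_t.\tag{4}$$

Let $\mathbf E$ be the event that (4) holds for the following $|\mathbb H|+2\le3|\mathbb H|$ sequences. For each $h$, take the difference of the *true* losses, whether or not they are observed:
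$$\xi_t^h=\mathbb 1(h(x_t)\ne y_t)-\mathbb 1(h^*(x_t)\ne y_t).$$
This sequence is i.i.d. with mean $\mathrm{reg}(h)$. The other two sequences are $-w_t$ and $-q_t$, where
$$w_t=\mathbb 1(x_t\in\mathbb D_t,\ h^*(x_t)\ne y_t),\qquad q_t=\mathbb 1(x_t\in\mathbb D_t).$$
For these two, (4) and $\sqrt{\eta z}\le(\eta+z)/2$ give
$$\langle w\rangle_t\le2\langle e\rangle_t+3\eta_t,\tag{5}$$
$$\langle q\rangle_t\le2\langle P(\mathbb D)\rangle_t+3\eta_t.\tag{6}$$

*Proof of Theorem 3.* Work on $\mathbf E$. Suppose $h^*\in\mathbb V_i$ for all $i\le t$, as is true for $t=1$. Then for all $h\in\mathbb H$ and $i\le t$,
$$\xi_i^h\le\ell_i(h)-\ell_i(h^*)+u_i,\qquad |\xi_i^h|\le\ell_i(h)+\ell_i(h^*)+u_i.\tag{7}$$
Indeed, for an answered query, $\xi_i^h=\ell_i(h)-\ell_i(h^*)$. For an abstention, both right sides equal $1$. If no query is made, then $h_i(x_i)=h^*(x_i)$ because $h_i,h^*\in\mathbb V_i$. Both right sides then equal $\mathbb 1(h(x_i)\ne h^*(x_i))=|\xi_i^h|$.

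Average (7) and insert it in (4). Dropping the subscript $t$,
$$\mathrm{reg}(h)\le s(h)-s(h^*)+b+\sqrt{\eta\,\big(2\hat e+s(h)+s(h^*)+b\big)}+\eta .$$
The square root is at most $\sqrt{2\eta\hat e}+\frac12\big(\eta+s(h)+s(h^*)+b\big)$. Since $2\sqrt{2\eta\hat e}+3(\eta+b)\le\Delta$, doubling and rearranging gives
$$\boxed{\,2\,\mathrm{reg}(h)+s(h^*)\le3\,s(h)+\Delta\quad\text{for every }h\in\mathbb H.\,}\tag{8}$$
Taking $h=h_{t+1}$, for which $s(h)=0$, gives $s(h^*)\le\Delta$. So $h^*\in\mathbb V_{t+1}$, and the induction continues. Taking $h\in\mathbb V_{t+1}$, for which $s(h)\le\Delta$, gives $\mathrm{reg}(h)\le2\Delta$.

Finally, $h^*$ is charged only on answered queries, so $\hat e\le\langle\ell(h^*)\rangle\le\langle w\rangle\le2\langle e\rangle+3\eta$ by (5). Since $\sqrt3c_1\le c_2$,
$$\Delta\le\sqrt2\,c_1\sqrt{\eta\langle e\rangle}+\sqrt3\,c_1\eta+c_2(\eta+b)\le2\Delta^*.\qquad\square$$

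Under the epiphany model the total number of abstentions is bounded with high probability. This gives the last result, proved in Appendix C.

**Corollary 6.** *Let the oracle follow the epiphany model, and let $\epsilon\in(0,1)$. Put $e^*=\mathrm{err}(h^*)$, $\tilde d=\ln(|\mathbb H|/(\epsilon\delta))$, $\widetilde K=K\ln(K/\delta)$, and*
$$T=\Big(\frac{e^*}{\epsilon^2}+\frac1\epsilon\Big)\tilde d+\frac{\widetilde K}{\epsilon\beta}.$$
*There is a round $t_\epsilon=O(T)$ such that, with probability at least $1-\delta$, we have $\mathrm{reg}(h_{t_\epsilon+1})\le\epsilon$ and*
$$Q_{t_\epsilon}=\theta\cdot O\left(\frac{e^*}\epsilon\Big(\frac{\tilde de^*}\epsilon+\frac{\widetilde K}\beta\Big)+\Big(\Big(\frac{e^*}\epsilon+1\Big)\tilde d+\frac{\widetilde K}\beta\Big)\ln T\right).$$

## 5 Discussions

The agnostic proof is short because $|\xi_t^h|$ only records whether $h$ and $h^*$ disagree at $x_t$. It does not depend on the label, so the algorithm's own losses bound it even when the label was inferred. Both the empirical mean and the variance term in (4) are then controlled by quantities the algorithm computes. This removes the auxiliary data set, its conditional errors and regrets, the union bound over pairs, and the appeal to a Freedman-type inequality.

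The proof also shows that the observable quantity $2\Delta_t$ bounds the regret, and that any $c_1\ge2\sqrt2$ and $c_2\ge\sqrt3c_1$ would suffice. We have not addressed the $\Omega(K/\beta)$ lower bound conjectured by Huang et al. [2016].

## References

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

Y. Chen, S. Du, and K. Jamieson. Corruption robust active learning. *NeurIPS*, 2021. arXiv:2106.11220.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. *NIPS*, 2007.

S. Hanneke. Rates of convergence in active learning. *Annals of Statistics*, 2011.

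S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 2014.

D. Hsu. *Algorithms for Active Learning*. PhD thesis, UC San Diego, 2010.

T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, and R. Schapire. Efficient and parsimonious agnostic active learning. *NIPS*, 2015. arXiv:1506.08669.

T.-K. Huang, L. Li, A. Vartanian, S. Amershi, and X. Zhu. Active learning with oracle epiphany. *NIPS*, 2016.

T. Kulesza, S. Amershi, R. Caruana, D. Fisher, and D. Charles. Structured labeling for facilitating concept evolution in machine learning. *CHI*, 2014.

O. Wintenberger. Optimal learning with Bernstein online aggregation. *Machine Learning*, 2017. arXiv:1404.1356.

## A Additional Proofs for Section 3

We prove (1) by the halving argument of Hanneke [2011]. It uses the $\epsilon$-net theorem [Blumer et al., 1989] in the following form.

> There is an absolute constant $C_0$ with this property. Fix a distribution, a class of VC dimension $d$, a target in the class, and $\alpha,\rho\in(0,1)$. Draw $n=\lceil\frac{C_0}\alpha(d\operatorname{Log}\frac1\alpha+\operatorname{Log}\frac1\rho)\rceil$ i.i.d. points. With probability at least $1-\rho$, every hypothesis that agrees with the target on them has error at most $\alpha$.

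*Proof of (1).* Work in the problem induced on $A$. Take $J=\lceil\log_2(1/\gamma)\rceil$, $\alpha=1/(2\theta_A)$ and $\rho=\delta/(4J)$. Divide the run into phases. A phase that starts with disagreement region $D$, of mass $p>\gamma$, lasts until $n$ points have fallen in $D$ or CAL stops. It contains at most $n$ queries.

After a full phase, the surviving hypotheses agree with $h^*$ on those $n$ points and everywhere outside $D$. Apply the theorem to the distribution conditioned on $D$. With probability at least $1-\rho$, all survivors have error at most $p/(2\theta_A)$, so their disagreement region has mass at most $p/2$. Hence, with probability at least $1-\delta/4$, CAL stops within $J$ phases and $Jn$ queries. $\square$

## B General Analysis for Oracular-EPICAL

*Proof of Lemma 5.* For $t=1$ the right side of (4) is at least $1$. Fix $t\ge2$ and put $a=t\eta_t/4$.

We have $e^{-z-z^2}\le1-z$ for $z\le1/2$, because $\ln(1-z)+z+z^2$ vanishes at $0$ and has derivative $z(1-2z)/(1-z)$. So for $0<\lambda\le1/2$,
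$$\mathbb E\big[e^{\lambda(p_i-\xi_i)-\lambda^2|\xi_i|}\mid\mathcal F_{i-1}\big]\le e^{\lambda p_i}(1-\lambda p_i)\le1 .$$
The product of these exponentials over $i\le t$ therefore has mean at most $1$. Let $N=\sum_{i\le t}|\xi_i|$. By Markov's inequality, except with probability $e^{-a}$,
$$\sum_{i\le t}(p_i-\xi_i)\le\lambda N+a/\lambda .$$
Apply this with $1/\lambda=2+\sqrt{j/a}$ for each $j=0,\dots,t$. The choice $j=N$ bounds the sum by $2\sqrt{aN}+2a$, and dividing by $t$ gives (4).

Since $e^{-a}=\big(\delta/(32t|\mathbb H|\ln t)\big)^3\le\delta/(6|\mathbb H|t^3)$, the total failure probability is at most
$$\frac\delta{6|\mathbb H|}\sum_{t\ge2}\frac{t+1}{t^3}<\frac\delta{6|\mathbb H|}.\qquad\square$$

*Proof of Theorem 4.* This is the standard disagreement coefficient argument, as in Huang et al. [2016]. Let $i\ge2$ and $h\in\mathbb V_i$. Since $h^*\in\mathbb V_i$, the two differ only inside $\mathbb D_i$. Therefore
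$$P(h\ne h^*)=\mathrm{reg}(h)+2\mu\{h(x)\ne h^*(x),\ h^*(x)\ne y\}\le4\Delta_{i-1}^*+2e_i,$$
and so $P(\mathbb D_i)\le\theta(4\Delta_{i-1}^*+2e_i)$.

The sequences $j\eta_j$, $j\langle e\rangle_j$ and $jb_j$ are nondecreasing, hence so is $j\Delta_j^*$. Thus $\sum_{j\le t}\Delta_j^*\le t\Delta_t^*(1+\ln t)$. Inserting these bounds and $P(\mathbb D_1)\le1$ in (6) gives (2). Then (3) follows from $t\eta_t=O(L_t)$ and $\theta\ge1$. $\square$

## C Specialization to Oracle Epiphany

*Proof of Corollary 6.* We follow the original calculation. A region produces at least $n$ abstentions with probability at most $(1-\beta)^n$. So with probability at least $1-\delta/2$,
$$tb_t\le\frac K\beta\ln\frac{2K}\delta\le\frac{2\widetilde K}\beta\quad\text{for all }t.$$
Work on the intersection of this event with $\mathbf E$. Take $t=t_\epsilon=\lceil BT\rceil$, where $B\ge2$ is a constant to be chosen. Then $b_t\le2\epsilon/B$.

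The function $g(z)=\ln(z|\mathbb H|/\delta)/z$ decreases for $z\ge1$, and $\eta_t=O(g(t))$. The number $z=B\tilde d(e^*+\epsilon)/\epsilon^2$ lies in $[1,t]$ and satisfies $\ln(z|\mathbb H|/\delta)\le\ln(2B)+3\tilde d$. Hence
$$\eta_t=O\Big(\frac{\ln B}B\Big)\cdot\frac{\epsilon^2}{e^*+\epsilon}.$$
A large enough absolute constant $B$ thus makes $4\Delta_t^*\le\epsilon$, and Theorem 3 gives $\mathrm{reg}(h_{t+1})\le\epsilon$.

Since $\eta_t\le\epsilon$ and $T\ge\epsilon T\ge2$, inequality (2) gives $Q_t=\theta\cdot O(e^*T+\epsilon T\ln T)$. Expanding $T$ and absorbing the term $e^*\tilde d/\epsilon\le\epsilon T$ yields the stated bound. $\square$
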